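\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\eps{\varepsilon}
\def\<{\langle}
\def\>{\rangle}
\def\B{\mathcal{B}}
\def\G{\mathcal{G}}
\def\Rs{\mathcal{R}}
\def\Lqcf{L^{\rm qcf}_F}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title[Slow and Fast Regimes of Minimal Residual Iterations]
{Slow and Fast Regimes of Minimal Residual Iterations: The Poisson Problem
and the 1D Force-based Quasicontinuum Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Krylov iterations for discretized elliptic problems can alternate between slow
and fast convergence. Dobson, Luskin, and Ortner observed this for GMRES
applied to the force-based quasicontinuum (QCF) equations and left it
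unexplained. We determine when the speed changes and by how much, for
unpreconditioned iterations in exact arithmetic as the mesh size $h$ tends to
zero.

On the scale of $1/h$ steps, the residual norm tends to a curve defined by the
wave equation, wherever that curve is continuous. For the finite difference
Poisson problem we prove this for every bounded Lipschitz domain in dimension
$d\ge2$ and every $L^2$ load, after a random perturbation of size $h^\beta$
with $\beta>0$ arbitrary, and without perturbation for the constant load on a
rectangle. For step loads on a uniform partition of an interval or rectangle,
we show that up to an explicit time each echo of the wave multiplies the slope
of the squared curve by $(1+\alpha)/(1-\alpha)$, where $\alpha$ is a Levinson
reflection coefficient of the jumps of the load. For the linearized
next-nearest neighbor QCF chain with a fixed atomistic region, we prove that
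every finite pattern of slow and fast regimes occurs for some load. For the
load of the original experiment, we find three regimes, of orders $1$, $h$, and
$h^2$, and compute each in closed form.
\end{abstract}

\maketitle

\section{Introduction}
Convergence estimates for Krylov subspace methods usually replace the spectrum
by an interval and ignore the right-hand side. They predict one rate, whereas
the computed residual may stagnate, drop, and stagnate again. A user who does
not know where such plateaus begin and end cannot predict the cost of a
computation, or tell a temporary plateau from a failure of the method.

This matters particularly for force-based atomistic/continuum coupling, whose
linearization is neither symmetric nor positive definite. Dobson, Luskin, and
Ortner \cite{DLO} proposed the generalized minimal residual method (GMRES) for
the linearized force-based quasicontinuum (QCF) equations
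\begin{equation}\label{qcf}
 \Lqcf u=f
\end{equation}
on a chain of $2N+1$ atoms in $[-1,1]$. They tested it on the load
\begin{equation}\label{load}
 f(x)=\cos 3\pi x\quad(x\ge0),\qquad f(x)=-\cos3\pi x\quad(x<0),
\end{equation}
and found that the unpreconditioned iteration alternates between slow and fast
regimes, which their estimate does not predict \cite[Section 5.1]{DLO}. The
spectral conjectures behind that estimate were later established
\cite{DOS,LO}, but the resulting bound still has a single rate.

In this paper, we explain the alternation, and we show that the same mechanism
acts in the standard Poisson problem. A minimal residual iteration computes an
optimal time average of the wave generated by the load. Its speed changes when
fronts emitted by the discontinuities of the load, or by the boundary, meet.

\subsection{Framework for the analysis of convergence curves}
Let $A$ be the continuum operator, and let $u(s)=\cos(s\sqrt A)f$ be the wave
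with initial displacement $f$ and zero initial velocity. We define the
\emph{limit curve} and the \emph{echo function} by
\begin{equation}\label{rho}
 \rho_f(\tau):=\inf_g\Big\|\int g(s)u(s)\,ds\Big\|,\qquad c(s):=\<u(s),f\>,
\end{equation}
where $g\in C_c^\infty(-\tau,\tau)$ is real and even, and $\int g=1$. We ask
whether the residual follows $\rho_f$, how kinks of $c$ change the slope of
$\rho_f^2$, and what the residual does after $\rho_f$ has reached zero.

Earlier results that go beyond the condition number address different
questions. Naiman, Babu\v ska, and Elman \cite{NBE} and Liesen and Tich\'y
\cite{LT} obtained exact formulas for special data in one dimension. Beckermann
and Kuijlaars \cite{BK1,BK2} described superlinear convergence when the number
of steps is proportional to the number of unknowns. Their asymptotics are on an
exponential scale and do not resolve residuals of order one or of algebraic
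size. Greenbaum, Pt\'ak, and Strako\v s \cite{GPS} showed that GMRES can produce
any nonincreasing curve if the matrix is constructed for the purpose; see
\cite{CS} for restrictions in the tridiagonal Toeplitz case. Here the matrices
are given, and the load is independent of the mesh.

The connection between polynomial iterations and waves is not new. Berthier and
Li \cite{BL} derived a damped wave equation from an iteration with prescribed
coefficients, and Druskin and Zimmerling \cite{DZ} treat the truncation of the
Lanczos recursion as a reflection in a Stieltjes string. The problem
\eqref{rho} belongs to Krein's theory of strings and prediction \cite{DM}, and
passage from polynomial to band-limited extremal problems goes back to
Bernstein \cite{Gan}. Levinson's coefficients are classical in the theory of
layered media \cite{BrK}. Our contribution is the law that links these
coefficients to the speed of the iteration, together with matching upper and
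lower bounds for the residual of a given load.

\subsection{Outline}
Section \ref{sec:model} introduces the model problems and two lemmas on
band-limited functions.

In Section \ref{sec:law}, we prove the reflection law (Theorem \ref{th:law}).
If the kinks of $c$ lie on a lattice $\Delta\Z$, then at $\tau=\nu\Delta/2$ the
slope of $\rho_f^2$ is multiplied by $(1+\alpha_\nu)/(1-\alpha_\nu)$. The
coefficient $\alpha_\nu$ depends only on the sizes of the kinks. The law holds
as long as their Toeplitz matrix is positive definite, under a mild
integrability condition on the rest of $c''$.

In Section \ref{sec:poisson}, we identify the limit of the minimal residual and
conjugate gradient (CG) curves for the Poisson problem on a Lipschitz domain
(Theorem \ref{th:poisson}). In general, our lower bound needs a random
perturbation of the system of size $h^\beta$. For the constant load on a
rectangle it does not. We also verify the hypothesis of the reflection law for
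step loads on rectangles.

In Section \ref{sec:qcf}, we return to \eqref{qcf}, with a fixed atomistic
region and no perturbation. For step loads on a uniform partition, the squared
residual tends to an explicit piecewise linear function, and any finite
sequence of slope ratios can occur (Theorem \ref{th:step}). For the load
\eqref{load}, the residual has order $1$ until step $N/2$, order $N^{-1}$ until
step $3N/2$, and order $N^{-2}$ until step $2N$, apart from transitions of
length $o(N)$. Theorem \ref{th:stair} gives the leading term in each regime.

\section{Model Problems and Band-Limited Functions}\label{sec:model}

\subsection{Notation}
All iterations start from zero and are performed in exact arithmetic. Let
$\mathcal P_m$ be the set of real polynomials of degree at most $m$ with
$p(0)=1$. For a system $Mu=f$, the GMRES residual satisfies
\[
 \|r^{(m)}\|=\min_{p\in\mathcal P_m}\|p(M)f\|.
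\]
For symmetric $M$ this is the MINRES residual. If $M$ is also positive
definite, the energy norm of the CG error is given by the same formula with
$M^{-1/2}f$ in place of $f$. We write $a\asymp b$ if $a/b$ lies between
positive constants independent of the mesh.

Given a large parameter $n$, we set
\[
 \lambda_n(\omega):=4n^2\sin^2(\omega/2n).
\]
An eigenvalue $\lambda_n(\omega)$ with $0\le\omega\le\pi n$ has
\emph{frequency} $\omega$. Its \emph{weight} is the modulus of the coefficient
of the load along the normalized eigenvector.

Let $\B_\tau$ be the space of entire functions of exponential type at most
$\tau$ that are bounded on $\R$. They satisfy
$|G(x+iy)|\le e^{\tau|y|}\sup_\R|G|$ and $\sup_\R|G'|\le\tau\sup_\R|G|$. If $p$
has degree $m$, then $p\circ\lambda_n$ is an even, $2\pi n$-periodic element of
$\B_{m/n}$.

Let $\G_\tau$ be the set of functions $G(\omega)=\int g(s)\cos\omega s\,ds$
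with $g$ as in \eqref{rho}. We assume that $A$ is self-adjoint and positive
with bounded inverse, and we set $W=\sqrt A$ and $\|G\|_f=\|G(W)f\|$. Then
\[
 \rho_f(\tau)=\inf_{G\in\G_\tau}\|G\|_f .
\]
We put $\rho_f(0)=\|f\|$ and often omit the subscript. Since $\rho$ is
nonincreasing, it is continuous outside a countable set.

We fix $E_\eps\in\G_\eps$ with $|E_\eps|\le1$ on $\R$, by taking $g\ge0$. By the
Paley--Wiener theorem,
\begin{equation}\label{smooth}
 G\in\B_\tau\text{ real and even},\ G(0)=1
 \quad\Longrightarrow\quad GE_\eps\in\G_{\tau+\eps}.
\end{equation}
For $G\in\G_\tau$, Poisson summation gives
$\sum_lG(\omega+2\pi nl)=n^{-1}\sum_jg(j/n)\cos(j\omega/n)$, which is a
polynomial in $\lambda_n(\omega)$. After normalization, we obtain $\tau'<\tau$
and $p_n\in\mathcal P_{\lfloor\tau'n\rfloor}$ such that
\begin{equation}\label{poly}
 \max_{0\le\omega\le\pi n}|p_n(\lambda_n(\omega))-G(\omega)|=O(n^{-j})
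 \quad\text{for every }j.
\end{equation}

\subsection{The Poisson problem}
Let $\Omega\subset\R^d$, $d\ge2$, be a bounded Lipschitz domain, and let $A$ be
the positive Dirichlet Laplacian. Let $A_h$ be the $(2d+1)$-point Laplacian on
$\Omega\cap h\Z^d$, with zero values at all other grid points. We identify grid
functions with piecewise constant functions on the cubes $x+[-h/2,h/2]^d$ and
use the norm of $L^2(\R^d)$. The discrete load $f_h$ consists of the cell
averages of $f$, extended by zero. Here $n=\sqrt d/h$.

\subsection{The force-based QC approximation}
For \eqref{qcf}, the unknowns are $u_j$, $|j|<N$, with $u_{\pm N}=0$. The load
is $f_j=f(j/N)$ and the norm is $\|u\|^2=N^{-1}\sum_ju_j^2$. Let
$(Lu)_j=2u_j-u_{j-1}-u_{j+1}$, and let $X$ be multiplication by the indicator
of the atomistic region $\{|j|\le K\}$. The next-nearest neighbor operator of
\cite{DLO} is
\[
 \Lqcf=N^2A_F\,Q,\qquad Q:=L+bXL^2,\qquad b:=-\phi''_{2F}/A_F .
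\]
Here $\phi''_F$ and $\phi''_{2F}$ are the stiffnesses of the first and second
neighbor bonds, and $A_F=\phi_F''+4\phi_{2F}''$. We assume that
$\phi''_{2F}<0$ and that the strain is subcritical, $A_F>0$, so that $b>0$. We
keep $b$ and $K\ge1$ fixed as $N\to\infty$. Here $n=N$, and $A=-d^2/dx^2$ on
$(-1,1)$ has the orthonormal eigenfunctions $e_k(x)=\sin(k\pi(x+1)/2)$.

\subsection{Two lemmas}
The first lemma is a version of Beurling's sampling theorem \cite{Beu} that
permits close points. The proof is his compactness argument.

\begin{lemma}\label{lem:sample}
Let $k\ge1$ be an integer and let $k/\ell>T/\pi$. Suppose that every interval
$[x,x+\ell)$ contains at least $k$ points of a discrete set $\Gamma\subset\R$,
and put
$d(\gamma)=\min\{1,\operatorname{dist}(\gamma,\Gamma\setminus\{\gamma\})\}$.
Then
\[
 \sup_\R|G|\le C(k,\ell,T)\sup_{\gamma\in\Gamma}d(\gamma)^{-2k}|G(\gamma)|
 \qquad\text{for all }G\in\B_T .
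\]
\end{lemma}
\begin{proof}
Otherwise there are $G_j$ and $\Gamma_j$ for which $\sup|G_j|=1$ and the
supremum on the right tends to zero. After translation, $|G_j(0)|\ge1/2$. Select
$k$ points of $\Gamma_j$ in each $[i\ell,(i+1)\ell)$. Along a subsequence, all
selected points converge, and $G_j\to G\in\B_T$ locally uniformly.

At most $2k$ selected points share a limit. The divided differences of $G_j$
over such points tend to zero, so $G$ vanishes at the limit with the
corresponding multiplicity. Thus $G$ has at least $2kr/\ell-C$ zeros in
$[-r,r]$. Since $G(0)\neq0$ and $|G(x+iy)|\le e^{T|y|}$, Jensen's formula gives
$2k/\ell\le2T/\pi$, a contradiction.
\end{proof}

The second lemma is a classical fact of weighted approximation
\cite[Chapter VI]{Koo}. We prove the form that we need.

\begin{lemma}\label{lem:growth}
If $\rho_f(\tau+)>0$ and $\delta>0$, there is a constant $C$ such that
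$|G(x)|\le Ce^{\delta|x|}\|G\|_f$ for all even $G\in\B_\tau$ and $x\in\R$.
\end{lemma}
\begin{proof}
Let $\mu$ be the spectral measure of $W$ associated with $f$. Taking real parts
and using \eqref{smooth}, we have $\rho_f(\tau+)|G(0)|\le\|G\|_f$. Hence there
is $a\in L^2(\mu)$ such that $\sigma=\delta_0-a\mu$ annihilates all even
$G\in\B_\tau$. Testing with $(G(\omega)-G(\zeta))/(\omega^2-\zeta^2)$ gives
\[
 G(\zeta)\Phi(\zeta)=\int\frac{G(\omega)\,d\sigma(\omega)}{\omega^2-\zeta^2},
 \qquad \Phi(\zeta):=\int\frac{d\sigma(\omega)}{\omega^2-\zeta^2},
 \qquad\operatorname{Im}\zeta>0.
\]
We have $|\omega^2-\zeta^2|\ge(\operatorname{Im}\zeta)^2$, so $\Phi$ is bounded
on $\operatorname{Im}\zeta\ge1/2$. It is not identically zero, because
$y^2\Phi(iy)\to1$ as $y\downarrow0$. Therefore
$w(t)=\log^+(C/|\Phi(t+i)|)$ is integrable against $dt/(1+t^2)$, and
$\log|G(t+i)|\le w(t)$ whenever $\|G\|_f\le1$.

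We may assume that $\delta<1/2$. Choose $\beta>0$ with $\tau\beta<\delta$, and
put $Y=1+\beta|x|$. The Poisson inequality in $\operatorname{Im}\zeta>1$ gives
\[
 \log|G(x+i+iY)|\le\tau Y+\frac1\pi\int\frac{Yw(t)\,dt}{(t-x)^2+Y^2}
 \le C+\delta|x|.
\]
Indeed, the denominator is at least $c_\beta(1+t^2+x^2)$, so the integral is
$o(|x|)$. Since $G$ is even, this bounds $G$ on the whole boundary of
$D=\{x+iy:|y|<2+\beta|x|\}$. On $\overline D$ we have
$|\cosh\delta\zeta|\ge ce^{\delta|x|}$, and $G(\zeta)/\cosh\delta\zeta$ tends to
zero at infinity. The maximum principle completes the proof.
\end{proof}

\section{Slow and Fast Regimes of the Limit Curve}\label{sec:law}

We measure the speed of convergence by the \emph{rate}
$\Rs(\tau):=-(\rho^2)'(\tau)$. We assume in this section that, in the sense of
distributions on $\R$,
\begin{equation}\label{comb}
 -c''=\sum_{j\in\Z}t_j\,\delta_{j\Delta}+\kappa,\qquad t_0>0,\qquad
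 \kappa\in L^p_{\rm loc}(\R)\text{ for some }p>1 .
\end{equation}
Both $t$ and $\kappa$ are even. Let $T_\nu=(t_{i-j})_{0\le i,j<\nu}$. Let
$\nu_*\le\infty$ be the supremum of those $\nu$ for which $T_\nu$ is positive
definite, and put $\tau_*=\nu_*\Delta/2$.

For $\nu\le\nu_*$ set $\sigma_\nu=\det T_\nu/\det T_{\nu-1}$, with
$\det T_0=1$. Eliminating all but the first and last indices of $T_{\nu+1}$
leaves the Schur complement
\begin{equation}\label{schur}
 \sigma_\nu\begin{pmatrix}1&\alpha_\nu\\ \alpha_\nu&1\end{pmatrix}.
\end{equation}
The numbers $\alpha_1=t_1/t_0,\ \alpha_2,\dots$ are the reflection coefficients
of Levinson's algorithm. For $\nu<\nu_*$ we have $|\alpha_\nu|<1$ and
$\sigma_{\nu+1}=\sigma_\nu(1-\alpha_\nu^2)$.

\begin{theorem}[Reflection law]\label{th:law}
Assume \eqref{comb}. On $[0,\tau_*)$, the function $\rho^2$ is continuous, and
it is continuously differentiable away from the points $\tau_\nu=\nu\Delta/2$.
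The rate has one-sided limits at these points, with $\Rs(0+)=t_0/2$ and
\begin{equation}\label{law}
 \Rs(\tau_\nu+)=\frac{1+\alpha_\nu}{1-\alpha_\nu}\,\Rs(\tau_\nu-),
 \qquad1\le\nu<\nu_* .
\end{equation}
If $\kappa=0$, the rate is constant between consecutive points $\tau_\nu$.
\end{theorem}

\begin{remark}
Unless the rate vanishes at that moment, a negative reflection coefficient
starts a slower regime and a positive one starts a faster regime. The factor in
\eqref{law} does not depend on $\kappa$.
\end{remark}

\begin{proof}
\emph{Step 1: a quadratic problem.} For $g$ as in \eqref{rho}, let
$\psi(s)=\frac12\sgn s-\int_0^sg$, so that $g=\delta_0-\psi'$. Then
\[
 \|G\|_f^2=\iint c(s-s')g(s)g(s')\,ds\,ds'
 =c(0)+2\int c'\psi+B(\psi,\psi),
\]
where $B(\psi,\psi)=-\int(c''*\psi)\psi\ge0$. These $\psi$ are dense among the
odd functions in $L^2(-\tau,\tau)$. The right-hand side is continuous, convex,
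and invariant under $\psi(s)\mapsto-\psi(-s)$. Hence $\rho(\tau)^2$ is its
infimum over all of $L^2(-\tau,\tau)$.

The operator of $B$ is $M_\tau+\mathcal K$, where $\mathcal K$ is convolution
with $\kappa$ and is compact. The operator $M_\tau$ acts on each \emph{fiber}
$(s+\Delta\Z)\cap(-\tau,\tau)$ as $T_\nu$, where $\nu$ is the number of points
in the fiber. For $\tau<\tau_*$ it is positive definite, so
$M_\tau+\mathcal K$ is Fredholm. If $B(\psi,\psi)=0$ with $\psi\ne0$, the small
translates of $\psi$ would span an infinite-dimensional kernel for a slightly
larger $\tau$. Thus $B$ is coercive for every $\tau<\tau_*$.

The minimizer $\psi_\tau$ is therefore unique and odd. We extend it by zero. For
$\tau<\bar\tau<\tau_*$ it is the $B$-orthogonal projection of $\psi_{\bar\tau}$
onto $L^2(-\tau,\tau)$. Hence $\psi_\tau\in L^2$ and $\rho(\tau)$ depend
continuously on $\tau$.

\emph{Step 2: the defect.} The function $e_\tau=-c'+c''*\psi_\tau$ is odd and
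vanishes on $(-\tau,\tau)$. This means that
$\psi_\tau=M_\tau^{-1}(-c'-\kappa*\psi_\tau)$. Finitely many applications of
Young's inequality show that $\psi_\tau$ is bounded, locally uniformly in
$\tau$. Consequently
\[
 D_\tau(s):=\int_0^s\kappa-(\kappa*\psi_\tau)(s)
\]
is odd in $s$ and jointly continuous in $(\tau,s)$. Put
$\chi_\tau=\frac12\sgn-\psi_\tau$. Integrating \eqref{comb}, we obtain for
almost every $s$ the finite sum
\begin{equation}\label{defect}
 e_\tau(s)=\sum_jt_j\big[\chi_\tau(s-j\Delta)+\tfrac12\sgn j\big]+D_\tau(s).
\end{equation}
On $s+\Delta\Z$, the function $\chi_\tau$ equals $\frac12$ to the right of
$(-\tau,\tau)$ and $-\frac12$ to the left. Its interior values are determined by
the equations $e_\tau=0$. Thus the defect at the first point to the right is an
affine function of the values of $D_\tau$ at that point and at the interior
points. This affine function depends only on $(t_j)$ and on the number of
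interior points.

\emph{Step 3: the rate.} Let $\tau_{\nu-1}<\tau<\tau'<\tau_\nu$, and let $e$ be
the restriction of $e_\tau$ to $(-\tau',\tau')$. Completing the square gives
\[
 \rho(\tau)^2-\rho(\tau')^2=\<(M_{\tau'}+\mathcal K)^{-1}e,e\>.
\]
Both $e$ and $M_{\tau'}^{-1}e$ are bounded and supported on sets of measure
$O(\tau'-\tau)$. Since $\mathcal K$ is compact, omitting it causes an error
$o(\tau'-\tau)$, locally uniformly in $\tau$. For $s\in(\tau,\tau')$, the fiber
of $s$ in $(-\tau',\tau')$ consists of $s$ and $\nu-1$ points of $(-\tau,\tau)$.
Hence
\[
 \rho(\tau)^2-\rho(\tau')^2=\frac2{\sigma_\nu}\int_\tau^{\tau'}e_\tau(s)^2\,ds
 +o(\tau'-\tau).
\]
By Step 2, the rate exists, equals $2e_\tau(\tau+)^2/\sigma_\nu$, and is
continuous with one-sided limits. It is constant if $\kappa=0$. As
$\tau\downarrow0$ we have $e_\tau(\tau+)\to t_0/2$, which gives $\Rs(0+)=t_0/2$.

\emph{Step 4: crossing $\tau_\nu$.} Consider the linear relations
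\eqref{defect} at the points $s_i=\tau_\nu-i\Delta$, $0\le i\le\nu$, with the
data $D_{\tau_\nu}(s_i)$. The limit $e_*$ of $e_\tau(\tau+)$ from the left is the
defect at $s_0$ when $\chi(s_0)=\frac12$, $\chi(s_\nu)=-\frac12$, and the defect
vanishes at $s_1,\dots,s_{\nu-1}$. This system is antisymmetric under
$i\mapsto\nu-i$, so the defect at $s_\nu$ is $-e_*$.

For the limit from the right, $\chi(s_\nu)$ is also free, and the defect must
vanish at $s_\nu$. If we change $\chi(s_\nu)$ by $x$ and solve the interior
equations again, then by \eqref{schur} the defects at $s_0$ and $s_\nu$ change by
$\sigma_\nu\alpha_\nu x$ and $\sigma_\nu x$. Thus $x=e_*/\sigma_\nu$, and the new
defect at $s_0$ is $(1+\alpha_\nu)e_*$. Since
$\sigma_{\nu+1}=\sigma_\nu(1-\alpha_\nu^2)$, this proves \eqref{law}.
\end{proof}

\section{MINRES and CG Solution of the Poisson Problem}\label{sec:poisson}

\subsection{A criterion for convergence to the limit curve}
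Let $A$ and the symmetric matrices $A_n$ act in closed subspaces of one Hilbert
space, and extend their inverses by zero on the orthogonal complements. Let
$\Pi_n$ be the orthogonal projection onto the space of $A_n$. We use two
assumptions.
\begin{itemize}
\item[(A1)] The spectrum of $A_n$ lies in $(0,4n^2]$, and
$\|A_n^{-1}-A^{-1}\|+\|f_n-\Pi_nf\|\le Cn^{-a}$ for some $a\in(0,1]$.
\item[(A2)] For every $T$ there is $s$ such that, for large $n$,
$\max_{[0,4n^2]}|p|\le n^s\|p(A_n)f_n\|$ whenever $\deg p\le Tn$.
\end{itemize}
Assumption (A2) says that the load excites the whole spectral interval, if only
very weakly. We impose no regularity condition on $f$.

\begin{proposition}\label{pr:limit}
Assume {\rm(A1)} and {\rm(A2)}, and let $m/n\to\tau>0$. The MINRES residuals for
$A_nu=f_n$ satisfy
\[
 \rho_f(\tau+)\le\liminf\|r^{(m)}\|\le\limsup\|r^{(m)}\|\le\rho_f(\tau).
\]
The energy norm of the CG error satisfies the same bounds with
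$\rho_{A^{-1/2}f}$. The upper bounds require only {\rm(A1)}.
\end{proposition}

\begin{remark}
The difficulty is that $s$ may be much larger than $a$, so the residual
polynomial could exploit the discretization error. We exclude this by
localizing to frequencies of order $\log n$. The idea is related to the
stability of exponential type under exponentially small perturbations, due to
Borichev and Sodin \cite{BS}.
\end{remark}

\begin{proof}
Let $W_n=\lambda_n^{-1}(A_n)$. We claim that, for $\varphi\in C^2$ supported in
$[-R,R]$ with $1\le R\le n$,
\begin{equation}\label{transfer}
 \|\varphi(W_n)f_n-\varphi(W)f\|\le CR^6n^{-a}\|\varphi\|_{C^2}.
\end{equation}
Replacing $W_n$ by $\sqrt{A_n}$ costs $CR^3n^{-2}\|\varphi\|_{C^1}$. Let
$\psi(x)=\varphi(x^{-1/2})$, extended by zero for $x\le0$ and cut off smoothly
above the spectra of the inverses. Then
$\|\psi\|_{H^2}\le CR^6\|\varphi\|_{C^2}$. Fourier inversion and the inequality
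$\|e^{itB}-e^{itB'}\|\le|t|\,\|B-B'\|$ for self-adjoint $B,B'$ give
\[
 \|\psi(A_n^{-1})-\psi(A^{-1})\|\le C\|\psi\|_{H^2}\|A_n^{-1}-A^{-1}\|,
\]
which proves \eqref{transfer}.

Since $f$ lies in the closure of the range of $A^{-1}$, (A1) implies
$f_n\to f$. Every $G\in\G_\tau$ is a uniform limit of functions in $C^2_c$, so
$G(W_n)f_n\to G(W)f$. The upper bound follows from \eqref{poly}.

For the lower bound, fix $\eps>0$ with $\rho_f(\tau+3\eps)>0$. If no such
$\eps$ exists, there is nothing to prove. Write $r^{(m)}=P_n(W_n)f_n$, where
$P_n=p\circ\lambda_n$ and $p\in\mathcal P_m$. By (A2), $|P_n|\le Cn^s$ on $\R$.
Set
\[
 k=\lceil(s+1)\log n\rceil,\qquad
 U_n(\omega)=\Big(\frac{\sin(\eps\omega/k)}{\eps\omega/k}\Big)^k,\qquad
 R_n=\frac{ek}{\eps}.
\]
For large $n$, the function $G_n=P_nU_n$ lies in $\B_{\tau+2\eps}$. It satisfies
$G_n(0)=1$ and $|G_n(\omega)|\le C/n$ for $|\omega|\ge R_n$. Thus
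$M_n=\sup_\R|G_n|$ is attained in $[-R_n,R_n]$.

Multiply $G_n$ by a smooth cutoff with values in $[0,1]$ that equals one on
$[-R_n,R_n]$ and vanishes outside $[-2R_n,2R_n]$. The product has $C^2$ norm at
most $CM_n$. Since $|U_n|\le1$, \eqref{transfer} gives
\begin{equation}\label{boot}
 \|G_n\|_f\le\|r^{(m)}\|+C/n+CM_nn^{-a/2}.
\end{equation}
Choose $\delta>0$ such that $e^{\delta R_n}\le n^{a/4}$ for large $n$. By Lemma
\ref{lem:growth} and \eqref{boot},
\[
 M_n\le Cn^{a/4}(1+M_nn^{-a/2}),
\]
and hence $M_n\le Cn^{a/4}$. Returning to \eqref{boot} and using
\eqref{smooth}, we obtain
$\rho_f(\tau+3\eps)\le\|G_n\|_f\le\|r^{(m)}\|+o(1)$. Now let $\eps\to0$.

For CG, the loads $A_n^{-1/2}f_n$ and $A^{-1/2}f$ satisfy (A2) with a larger
$s$. They satisfy (A1) with $a/2$, because
$\|B^{1/2}-B'^{1/2}\|\le\|B-B'\|^{1/2}$ for $B,B'\ge0$.
\end{proof}

\subsection{Lipschitz domains}
For $\beta>0$, the \emph{perturbed system} is obtained by adding a uniform
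random variable on $[-h^\beta,h^\beta]$ to each diagonal entry of $A_h$, and
$h^\beta$ times a standard normal variable to each entry of $f_h$. All these
variables are independent.

\begin{theorem}\label{th:poisson}
Let $\Omega\subset\R^d$, $d\ge2$, be a bounded Lipschitz domain, let
$f\in L^2(\Omega)$, and let $\beta>0$. Suppose that $h\to0$ and
$mh/\sqrt d\to\tau>0$. For the perturbed system, in probability,
\[
 \|r^{(m)}_{\rm MINRES}\|\to\rho_f(\tau),\qquad
 \|e^{(m)}_{\rm CG}\|_{\rm energy}\to\rho_{A^{-1/2}f}(\tau),
\]
whenever the respective curve is continuous at $\tau$. If
$\Omega=(0,\ell_1)\times(0,\ell_2)$, $f=1$, and $\ell_1,\ell_2\in h\Z$, the same
limits hold without perturbation.
\end{theorem}

\begin{remark}
It follows that MINRES reaches a tolerance $\eta$ after
$(\tau_\eta+o(1))\sqrt d/h$ steps, where
$\tau_\eta=\inf\{\tau:\rho_f(\tau)\le\eta\}$, for all but countably many
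$\eta>0$. The upper bound on the number of steps needs no perturbation.
\end{remark}

\begin{proof}
Appendix \ref{app} shows that $\|A_h^{-1}-A^{-1}\|\le Ch^a$. In particular,
$A_h\ge c>0$. The checkerboard symmetry of the spectrum then gives
$A_h\le4n^2-c$. Hence (A1) holds, and it holds for the perturbed system with
probability tending to one.

\emph{Step 1: a sufficient condition for} (A2). Consider the following
property.
\begin{itemize}
\item[(D)] There is $\ell_0$ such that, for every $k$, there is $C_k$ for which
each interval $[\omega-\ell_0,\omega+\ell_0]$ with
$C_k\le\omega\le\pi n-C_k$ contains $k$ frequencies whose mutual distances and
weights are at least $n^{-C}$.
\end{itemize}
Given $T$, choose $k>T(2\ell_0+1)/\pi$, and collect these frequencies for
centers $\omega\in(2\ell_0+1)\Z$. We may assume $C_k>\ell_0+1$. The even,
$2\pi n$-periodic extension of this set satisfies the hypothesis of Lemma
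\ref{lem:sample}, with a window length and a number of points independent of
$n$. At each of its points, $|p\circ\lambda_n|\le n^C\|p(A_n)f_n\|$. Thus (D)
implies (A2).

\emph{Step 2: counting frequencies.} Fix $0\ne\chi\in C_c^\infty(\Omega)$ and
put $\bar s=\sin^2(\omega/2n)$. Let $\xi\in[0,\pi/h]^d$ be such that the numbers
$s_i=\sin^2(h\xi_i/2)$ have mean $\bar s$. With the forward, backward, and
centered difference quotients $D_i^+$, $D_i^-$, $D_i^0$,
\[
 (A_h-\lambda_n(\omega))(\chi e^{i\xi\cdot x})
 =-e^{i\xi\cdot x}\sum_{j=1}^d\Big[\cos(h\xi_j)D_j^+D_j^-\chi
 +\frac{2i\sin(h\xi_j)}hD_j^0\chi\Big].
\]
By concavity of $s(1-s)$, we have
$\sum_j4h^{-2}\sin^2(h\xi_j)\le\lambda_n'(\omega)^2$. The sum on the right is
therefore $O(1+\lambda_n'(\omega))$ in $C^1$.

Take $(s_1,s_2)=(\bar s+t,\bar s-t)$ with $0\le t\le\min(\bar s,1-\bar s)$, and
let all other $s_i$ equal $\bar s$. One of $\xi_1,\xi_2$ then moves through a
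distance $\min(\omega,\pi n-\omega)/\sqrt d$. We can thus choose $k$ admissible
vectors at mutual distance at least $C_k/(k\sqrt d)$.

By summation by parts, the inner product of two of the functions
$\chi e^{i\xi\cdot x}$ is $O(k/C_k)$. The same holds for their residuals divided
by $1+\lambda_n'(\omega)$. If $C_k$ is large, these functions therefore span a
$k$-dimensional space on which
\[
 \|(A_h-\lambda_n(\omega))v\|\le C_0(1+\lambda_n'(\omega))\|v\|,
\]
with $C_0$ independent of $k$. Increasing $C_0$ by one covers the perturbation.
So at least $k$ eigenvalues lie within $C_0(1+\lambda_n'(\omega))$ of
$\lambda_n(\omega)$. Put $\ell_0=4C_0$. If $C_k$ is large, then
$\lambda_n'\ge\lambda_n'(\omega)/2\ge1$ on $[\omega-\ell_0,\omega+\ell_0]$, so
this interval contains the corresponding frequencies.

\emph{Step 3: separation and weights.} We use Minami's estimate
\cite{Min,CGK}. If independent variables with densities bounded by $\varrho$
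are added to the diagonal of a symmetric $M\times M$ matrix, then an interval
$I$ contains two or more eigenvalues with probability at most
$C(\varrho M|I|)^2$. Cover $[0,4n^2]$ by overlapping intervals of length
$2h^{2\beta+2d+4}$. With probability $1-O(h^2)$, all eigenvalues are then
$h^{2\beta+2d+4}$ apart. Since $\lambda_n'\le2n$, the frequencies are $n^{-C}$
apart.

Conditionally on the matrix, each coefficient of the load is normal with
standard deviation $h^{\beta+d/2}$. With probability $1-O(h^2)$, all weights
therefore exceed $h^{\beta+3d/2+2}$. Thus (A1) and (D) hold with deterministic
constants on events whose probability tends to one. Proposition \ref{pr:limit}
applies to every sequence of realizations in these events, which gives
convergence in probability.

\emph{Step 4: the rectangle.} The eigenvalues are $\mu^1_i+\mu^2_j$, where
$\mu^l_j=4h^{-2}\sin^2(\pi jh/2\ell_l)$. For odd $i$ and $j$ the weight is
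\[
 2h^2(\ell_1\ell_2)^{-1/2}\cot(\pi ih/2\ell_1)\cot(\pi jh/2\ell_2)\ge ch^4 .
\]
Let $k^2\le\omega\le\pi n/2$. There is an index $i$ of either prescribed parity
with $|\mu_i^1-\lambda_n(\omega)|\le C\omega$. The first $k$ values $\mu_j^2$ of
a prescribed parity are $O(k^2)$ and are separated by a positive constant. The
$k$ sums lie within $C\omega$ of $\lambda_n(\omega)$, with $C$ independent of
$k$. Since $|\lambda_n(\omega')-\lambda_n(\omega)|\ge c\,\omega|\omega'-\omega|$
for $\omega'\in[0,\pi n]$, this gives (D) on the lower half of the spectrum. The
symmetry $\mu^l_{\ell_l/h-j}=4h^{-2}-\mu^l_j$ gives the upper half.
\end{proof}

\subsection{Echoes in a rectangle}

\begin{proposition}\label{pr:rect}
Let $\Omega=(0,\ell_1)\times(0,\ell_2)$ with $\ell_1\le\ell_2$ in $\Delta\Z$, and
let $f\ne0$ be constant on each cell of $\Delta\Z^2$. Then \eqref{comb} holds.
For $f=1$ we have
\begin{equation}\label{trect}
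 \sum_jt_j\delta_{j\Delta}
 =4\sum_{l\in\Z}(-1)^l\big(\ell_2\,\delta_{l\ell_1}+\ell_1\,\delta_{l\ell_2}\big),
\end{equation}
and, with $P=2(\ell_1+\ell_2)$,
\begin{equation}\label{cubic}
 \rho(\tau)^2=\ell_1\ell_2-P\tau+\frac{16}\pi\tau^2-\frac{256}{3\pi^2P}\tau^3,
 \qquad0\le\tau\le\ell_1/2 .
\end{equation}
\end{proposition}

\begin{remark}
The rate in \eqref{cubic} is $P(1-16\tau/(\pi P))^2>0$. If $\ell_1<\ell_2$, it
drops by the factor $\ell_1/(\ell_1+2\ell_2)$ at $\tau=\ell_1/2$. For the
$2\times3$ rectangle, $(t_0,\dots,t_5)=4(5,0,-3,-2,3,0)$, and the reflection
coefficients are $0,-\frac35,-\frac58,\frac3{13},-1$. For the unperturbed
five-point system with $f=1$, the limiting MINRES rate is therefore multiplied by
$\frac14$, $\frac3{13}$, and $\frac85$ when $mh/\sqrt2$ passes $1$, $\frac32$,
and $2$.
\end{remark}

\begin{proof}
Extend $f$ by odd reflections to a periodic function $\tilde f$. Let
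$Y(z)=\frac14\int\tilde f(x+z)\tilde f(x)\,dx$, where the integral is over one
period cell. Then $c(s)$ is the value at the origin of the wave in $\R^2$ with
initial data $(Y,0)$. The function $Y$ is continuous, even in each variable, and
bilinear on each cell. It is therefore $Y(z_1,0)+Y(0,z_2)-Y(0)$ plus a locally
finite combination of the products
\[
 (|z_1|-a)_+(|z_2|-a')_+,\qquad a,a'\in\{0,\Delta,2\Delta,\dots\}.
\]

The first part contributes the piecewise linear function $Y(s,0)+Y(0,s)-Y(0)$ to
$c$. This gives the atoms in \eqref{comb}, and $t_0>0$ because $\tilde f$ is not
constant. Apply Poisson's formula to the Laplacian of a product. Its
contribution to $c'(s)$, $s>0$, is
\[
 \frac1\pi\int_0^\pi\Big(\sqrt{(s^2-a^2)_+}\,|\cos\vartheta|-a'\Big)_+d\vartheta
 \ +\ (a\leftrightarrow a').
\]
This vanishes at $s=0$ and has its derivative in $L^{3/2}_{\rm loc}$, which
proves \eqref{comb}.

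For $f=1$, we have $Y(z)=(\ell_1-2|z_1|)(\ell_2-2|z_2|)$ on the period cell
$|z_i|\le\ell_i$. This gives \eqref{trect}, and
$c(s)=\ell_1\ell_2-P|s|+8s^2/\pi$ for $|s|\le\ell_1$. Let
\[
 g_*=\frac{1-\vartheta}2(\delta_\tau+\delta_{-\tau})
 +\frac\vartheta{2\tau}\mathbf 1_{(-\tau,\tau)},\qquad
 \vartheta=\frac{16\tau}{\pi P}.
\]
Direct integration shows that $c*g_*$ is constant on $[-\tau,\tau]$ and equals
the right-hand side of \eqref{cubic}. Since $c$ is a positive semidefinite
kernel, $g_*$ minimizes $\iint c(s-s')\,dg\,dg$ among measures of total mass one
on $[-\tau,\tau]$. It is a weak limit of admissible probability densities, so
\eqref{cubic} follows.
\end{proof}

\section{GMRES Solution of the QCF Equations}\label{sec:qcf}

In this section, $r^{(m)}$ is the GMRES residual for \eqref{qcf}, with $b>0$ and
$K\ge1$ fixed, $N\to\infty$, and $m/N\to\tau>0$.

We first consider a step load $f\ne0$ that is constant on each interval
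$[i\Delta,(i+1)\Delta)$, where $\Delta=1/M$ for an integer $M$. Extend $f$ by odd
reflections at $\pm1$, and let $a_i$ be its jump at $-1+i\Delta$. Define
\begin{equation}\label{tstep}
 t_j=\frac12\sum_{i\bmod4M}a_ia_{i+j},
\end{equation}
and define $\nu_*$, $\tau_*$, and $\alpha_\nu$ as in Section \ref{sec:law}.

\begin{theorem}\label{th:step}
For every such step load and every $\tau>0$, we have
$\|r^{(m)}\|^2\to\rho(\tau)^2$. The function $\rho^2$ is continuous, starts at
$\|f\|_{L^2}^2$, and vanishes for $\tau\ge\tau_*$. For $1\le\nu\le\nu_*$ it is
linear on $[(\nu-1)\Delta/2,\nu\Delta/2]$, with slope
\[
 -\frac{t_0}2\prod_{1\le i<\nu}\frac{1+\alpha_i}{1-\alpha_i}.
\]
Given any finite sequence of negative numbers, there are $M$ and a step load for
which these numbers are the first slopes.
\end{theorem}

\medskip
For the load \eqref{load}, the limit curve reaches zero at $\tau=1/2$. The next
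theorem also describes the iteration after that time. Define $\eta>0$ by
$\cosh\eta=1+1/(2b)$, and set
\[
 \gamma_0=1-\frac1{\cosh((K+1)\eta)},\qquad
 \gamma_1=b\Big(1-\frac{(K+1)\sinh\eta}{\sinh((K+1)\eta)}\Big).
\]
Both constants are positive.

\begin{theorem}\label{th:stair}
For the load \eqref{load},
\begin{align*}
 \|r^{(m)}\|^2&\to4\bigg[27\pi^4\tau^3+
 \frac{(\cos3\pi\tau+3\pi\tau\sin3\pi\tau)^2}
 {\int_\tau^{1/2}\cos^2(3\pi x)\,dx}\bigg]^{-1}
 &&\text{if }0<\tau<\tfrac12,\\
 N^2\|r^{(m)}\|^2&\to\gamma_0^2\big(\tfrac32-\tau\big)
 &&\text{if }\tfrac12<\tau<\tfrac32,\\
 N^4\|r^{(m)}\|^2&\to\frac{8\gamma_1^2}{2\tau-3}
 &&\text{if }\tfrac32<\tau<2 .
\end{align*}
\end{theorem}

\begin{remark}
The iteration terminates by step $2N-1$. On a logarithmic scale there are thus
three slow regimes, each followed by a drop. The continuum load excites only one
mode in four. The single value $f_0=1$ excites two more at order $N^{-1}$, and
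the atomistic region excites the fourth at order $N^{-2}$. The times of the drops
do not depend on the strain.
\end{remark}

\subsection{Frequencies and weights}
We write $(\cdot,\cdot)$ and $|\cdot|$ for the Euclidean inner product and norm.
Following Dobson, Ortner, and Shapeev \cite{DOS}, set
\[
 V=I+bXL,\qquad S=LV=V^TL=L+bLXL,\qquad\text{so that}\quad Q=VL=VSV^{-1}.
\]
The matrix $S$ is symmetric, and $S\ge L$. The equation $Vu=g$ prescribes
$(I-X)u=(I-X)g$ and leaves a system with matrix $I+bXLX\ge I$. Hence
$\|V^{-1}\|\le2+4b$. Since $S-L$ has rank $2K+1$, at most $2K+1$ eigenvalues lie
in $[4,\infty)$. We call these \emph{outliers}.

Every other eigenvalue has the form $\lambda=2-2\cos\theta$, $0<\theta<\pi$, and
we may take the eigenvectors $v$ of $Q$ to be even or odd. For
$z=2-2\cos\vartheta$, let $u_j(z)=\cos j\vartheta$ in the even case and
$u_j(z)=\sin j\vartheta/\sin\vartheta$ in the odd case. These are polynomials in
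$z$. Let $z_+\in(0,\lambda)$ and $z_-=-1/b-z_+$ be the roots of
$z+bz^2=\lambda$.

The equations at $|j|\le K$ make $v$ a combination of $u(z_+)$ and $u(z_-)$ on
$|j|\le K+2$. The equation at $K+1$ fixes this combination up to a factor:
\begin{equation}\label{ansatz}
 v_j=u_j(z_+)-\frac{z_+^2}{z_-^2}\,\frac{u_{K+1}(z_+)}{u_{K+1}(z_-)}\,u_j(z_-),
 \qquad|j|\le K+2 .
\end{equation}
Here $u_{K+1}(z_-)>0$. The remaining equations give
\[
 v_j\sin\theta=\operatorname{Im}(Je^{ij\theta})\quad(j\ge K),\qquad
 J:=e^{-iK\theta}(v_{K+1}-e^{-i\theta}v_K).
\]
The function $J$ is independent of $N$ and analytic near $[0,\pi]$. If
$v_{K+1}=0$, then \eqref{ansatz} gives $u_{K+1}(z_+)=0$ and $v_K=u_K(z_+)\ne0$.
Hence $J\ne0$ on $(0,\pi)$.

As $\theta\to0$, we have $v_j=u_j(\lambda)+O(\theta^4)$ in \eqref{ansatz}. Thus
$J=i\sin\theta+O(\theta^4)$ in the even case, and $J=1+O(\theta^4)$ in the odd
case. Write $J=i|J|e^{i\delta^e}$ and $J=|J|e^{i\delta^o}$, respectively.
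Factoring out the zeros at the endpoints shows that $|J|$, $\delta^e$, and
$\delta^o$ extend analytically to a neighborhood of $[0,\pi]$, with
$\delta^e=O(\theta^3)$ and $\delta^o=O(\theta^4)$. For large $N$, the boundary
condition $v_N=0$ gives the frequencies
\begin{equation}\label{freq}
 \omega_k=N\theta_k=k\pi/2-\delta(\theta_k),\qquad k=1,\dots,2N+O(1).
\end{equation}
Odd $k$ correspond to even $v$ and $\delta=\delta^e$, and even $k$ to odd $v$ and
$\delta=\delta^o$.

The corresponding eigenvector of $S$ is $y=Lv$, and $V^{-T}y=Ly/\lambda$. The
weight of $V^{-1}f$ is therefore
\[
 w_k=\frac{|(f,L^2v)|}{\sqrt N\,\lambda\,|y|}.
\]
We have $y_j=\lambda v_j$ for $|j|>K$ and $y_j=O(\lambda)$ for $|j|\le K$.
Moreover $|v_j|\le CN$. For a small fixed $\theta_0>0$, it follows that
\begin{equation}\label{weight}
 w_k\asymp\frac{\theta\,|(f,L^2v)|}{N\lambda^2|J|}\quad(\theta_k\le\theta_0),
 \qquad w_k\ge cN^{-2}|(f,L^2v)|\quad(\text{all }k).
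\end{equation}
For fixed $k$, the ratio of the two sides of the first relation tends to one,
and $y/\|y\|\to\pm e_k$ uniformly. For our loads,
$\|V^{-1}f-f\|=b\|V^{-1}XLf\|\to0$. Hence the weights are bounded, and
\begin{equation}\label{wlimit}
 w_k\to|\<f,e_k\>|\qquad\text{for fixed }k.
\end{equation}

We will use the following consequence of Hurwitz's theorem.
\begin{itemize}
\item[(Z)] Suppose that analytic functions $H_N$ converge to $H\not\equiv0$
uniformly on a complex neighborhood of $[0,\pi]$. Then
$|H_N(\theta_k)|\ge N^{-C}$ for all but $O(1)$ indices $k$.
\end{itemize}
Indeed, $|H_N(\theta)|\ge c\prod_i|\theta-\zeta_{i,N}|$ on $[0,\pi]$ with a
bounded number of factors, and only $O(1)$ of the $\theta_k$ lie within $1/N$ of
some $\zeta_{i,N}$.

By \eqref{freq}, frequencies of the same parity are at least one apart, and so
are all frequencies with $\theta_k\le\theta_0$. If $\omega_k$ is at distance
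$\sigma\le1$ from a frequency of the other parity, then
$|\cos(\delta^e(\theta_k)-\delta^o(\theta_k))|\le2\sigma$. We apply (Z) to this
cosine. After discarding $O(1)$ indices, the even, $2\pi N$-periodic extension of
the set of frequencies satisfies
\begin{equation}\label{sep}
 d(\gamma)\ge c(1+|\gamma|)^{-C}.
\end{equation}

\begin{lemma}\label{lem:level}
Let $s\in\{0,1,2\}$. Suppose that $N^sw_k\to\bar w_k\in[0,\infty]$ for each $k$,
and that $N^sw_k\le Ck^C$ whenever $\bar w_k<\infty$. With the convention
$\infty\cdot0=0$, define
\[
 \Psi(\tau)=\inf_{G\in\G_\tau}\sum_{k\ge1}\bar w_k^2\,G(k\pi/2)^2 .
\]
Then $\limsup N^{2s}\|r^{(m)}\|^2\le\Psi(\tau)$. Suppose, in addition, that
$N^sw_k\ge ck^{-C}$ for all but $O(1)$ indices in a fixed union of residue
classes of density greater than $\tau/2$. Then
$\liminf N^{2s}\|r^{(m)}\|^2\ge\Psi(\tau+)$.
\end{lemma}
\begin{proof}
Take $G\in\G_\tau$ for which the sum is finite. Multiply the polynomial from
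\eqref{poly} by $\prod(1-\lambda/\lambda_i)$, where $\lambda_i$ runs over the
outliers of $N^2S$. This factor has bounded degree, lies in $[0,1]$ on
$[0,4N^2]$, and tends to one locally. Call the product $p$, and put
$z=p(N^2S)V^{-1}f$.

If $\bar w_k=\infty$, then $G(k\pi/2)=0$, and \eqref{freq} gives
$|G(\omega_k)|\le C_jk^{-j}N^{-3}$ for every $j$. These terms are negligible. By
dominated convergence, $N^{2s}\|z\|^2$ tends to the sum defining $\Psi$, and
$N^{2s}\|S^{1/2}z\|^2\to0$. Since $\|Vz-z\|\le b\|Lz\|\le2b\|S^{1/2}z\|$ and
$\|r^{(m)}\|\le\|Vz\|$, the upper bound follows.

For the lower bound, pass to a subsequence on which $N^s\|r^{(m)}\|$ converges to
its lower limit, which we may assume finite. Put $z=V^{-1}r^{(m)}$. Its
coefficients have moduli $w_k|P_N(\omega_k)|$, where $P_N=p\circ\lambda_N$ and
$p\in\mathcal P_m$. Thus $|P_N(\omega_k)|\le Ck^C$ on the given residue classes,
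with $O(1)$ exceptions. The corresponding frequencies have density greater than
$\tau/\pi$.

For small $\eps$, Lemma \ref{lem:sample}, \eqref{sep}, and the rapid decay of
$E_\eps$ show that $P_NE_\eps$ is bounded on $\R$, uniformly in $N$. A
subsequence converges locally uniformly to some $G_0\in\B_{\tau+\eps}$. By
\eqref{smooth}, $G=G_0E_\eps$ belongs to $\G_{\tau+2\eps}$. It vanishes at
$k\pi/2$ whenever $\bar w_k=\infty$.

Let $\Pi$ be the orthogonal projection onto the first $k_0$ eigenvectors of $S$.
These are uniformly bounded when normalized in $\|\cdot\|$, so $\|\Pi X\|\to0$.
Since $\|r^{(m)}\|\ge\|\Pi z\|-4b\|\Pi X\|\,\|z\|$, we obtain
\[
 \liminf N^{2s}\|r^{(m)}\|^2\ge\sum_{k\le k_0}\bar w_k^2\,G(k\pi/2)^2 .
\]
Now let $k_0\to\infty$ and $\eps\to0$.
\end{proof}

\subsection{Step loads}
\begin{proof}[Proof of Theorem \ref{th:step}]
The echo function is half the autocorrelation of the $4$-periodic extension of
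$f$. Hence \eqref{comb} holds with \eqref{tstep} and $\kappa=0$. The sequence
$(a_i)$ is even, $4M$-periodic, and has sum zero, and every such sequence arises
from a step load. Put $\vartheta_k=k\pi\Delta/2$ and
$\hat a_k=\sum_{i\bmod 4M}a_i\cos i\vartheta_k$. Then
\begin{equation}\label{moments}
 |\<f,e_k\>|=\frac{|\hat a_k|}{k\pi},\qquad
 t_j=\frac1{8M}\sum_{k\bmod4M}\hat a_k^2\cos j\vartheta_k .
\end{equation}
Thus $\nu_*$ is the number of classes $k\bmod4M$ with $\hat a_k\ne0$. We call
these classes \emph{active}. They have density $\nu_*/(4M)=\tau_*/2$.

The product of $\sin((\omega\Delta-\vartheta_k)/2)$ over the active classes is
even, lies in $\B_{\tau_*}$, is nonzero at the origin, and vanishes at every
active $k\pi/2$. Dilating it slightly and using \eqref{smooth} gives
$\rho(\tau)\to0$ as $\tau\uparrow\tau_*$. Together with Theorem \ref{th:law},
this proves the description of $\rho^2$.

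We apply Lemma \ref{lem:level} with $s=0$. By \eqref{wlimit}, $\Psi=\rho^2$, so
it remains to bound the active weights from below. With $f_{\pm N}=0$,
\[
 (f,L^2v)=\sum_{j=-N}^{N-1}(f_{j+1}-f_j)(y_{j+1}-y_j).
\]
There is one term for each jump point $x\in\Delta\Z\cap[-1,1]$. It has
$j+\frac12=Nx+\beta_x$, where $\beta_x$ depends only on $x$ and $N\bmod M$. If
$x=0$, then $(y_{j+1}-y_j)/\lambda$ is a fixed analytic function of $\theta$. If
$x\ne0$, then $\cos(\theta/2)(y_{j+1}-y_j)/\lambda$ is $\pm|J|$ times the sine or
cosine of
\[
 |j+\tfrac12|\theta+\delta=|x|(k\pi/2-\delta)\pm\beta_x\theta+\delta .
\]
Hence $\cos(\theta/2)(f,L^2v)/\lambda=H(\theta_k)$, where $H$ is one of finitely
many analytic functions, determined by $k\bmod4M$ and $N\bmod M$.

By \eqref{weight}, $w_k\asymp|H|/(|J|\,\omega_k)$ for $\theta_k\le\theta_0$. In
an active class, \eqref{wlimit} forces the meromorphic function $H/|J|$ to have a
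finite nonzero limit at $\theta=0$. After decreasing $\theta_0$, we obtain
$w_k\ge c/k$ for $\theta_k\le\theta_0$. For $\theta_k>\theta_0$ we have
$k\asymp N$, and (Z) gives $w_k\ge ck^{-C}$ with $O(1)$ exceptions. This proves
convergence for $\tau<\tau_*$. For $\tau\ge\tau_*$ the upper bound suffices.

Finally, $\nu$ prescribed negative slopes determine $t_0>0$ and
$\alpha_1,\dots,\alpha_{\nu-1}\in(-1,1)$. By \eqref{schur}, these determine a
positive definite $T_\nu$. By the Carath\'eodory--Toeplitz theorem,
$(t_0,\dots,t_{\nu-1})$ is interior to the convex cone generated by the vectors
$(\cos j\vartheta)_{0\le j<\nu}$, $0\le\vartheta\le\pi$. For large $M$, it
therefore lies in the cone generated by those with $\vartheta=\vartheta_k$,
$1\le k\le2M$. Taking square roots of the coefficients gives an even sequence
$(\hat a_k)$ with $\hat a_0=0$ that satisfies \eqref{moments} for $j<\nu$. This
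sequence defines the required load.
\end{proof}

\subsection{The load of the original experiment}
\begin{proof}[Proof of Theorem \ref{th:stair}]
\emph{Step 1: the weights.} We claim that, for $\theta_k\le\theta_0$,
\begin{equation}\label{three}
\begin{aligned}
 w_k&\asymp1/k &&&&\text{if }k\equiv0\bmod4,\\
 w_k&\asymp1/N,&\quad Nw_k&\to\gamma_0&&\text{if $k$ is odd},\\
 w_k&\asymp k/N^2,&\quad N^2w_k&\to\gamma_1k\pi&\quad&\text{if }k\equiv2\bmod4,
\end{aligned}
\end{equation}
where the limits are for fixed $k$. We also claim that $w_k\ge N^{-C}$ for all
but $O(1)$ of the remaining indices.

For $|j|\le K$, \eqref{ansatz} gives
\begin{equation}\label{LLv}
 (L^2v)_j=z_+^2\Big(u_j(z_+)-\frac{u_{K+1}(z_+)}{u_{K+1}(z_-)}u_j(z_-)\Big).
\end{equation}
The even part of the discrete load is the unit vector at $j=0$. For odd $k$ we
thus have $(f,L^2v)=(L^2v)_0$. Since $|u_{K+1}(z_+)|\le1$ and
$u_{K+1}(z_-)\ge\cosh((K+1)\eta)$, this is at least $\gamma_0z_+^2$. It equals
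$\lambda^2(\gamma_0+O(\lambda))$. Both claims for odd $k$ follow from
\eqref{weight}.

For even $k$, let $(\cdot,\cdot)_+$ denote the sum over $1\le j<N$, and put
$\lambda_*=2-2\cos(3\pi/N)$. The odd part $f^o$ of the load satisfies
\[
 (Lf^o)_j=\lambda_*f^o_j+\delta_{j,1}-\delta_{j,N-1},\qquad 1\le j<N.
\]
We pair this with $y$ and eliminate $(f^o,y)_+$ by means of
\[
 \lambda(f^o,y)_+=(f^o,Sy)_+=(Lf^o,y)_++b(Lf^o,XLy)_+ .
\]
Since $y_{N-1}=-(-1)^{k/2}\lambda|J|$, we obtain
\begin{equation}\label{identity}
\begin{gathered}
 (\lambda-\lambda_*)\,(f^o,L^2v)_+=\lambda^2H_N^\pm(\theta_k),\\
 H_N^\pm:=y_1/\lambda\pm|J|+b\lambda_*\lambda^{-2}(Lf^o,XL^2v)_+,
\end{gathered}
\end{equation}
where $\pm=(-1)^{k/2}$. By \eqref{LLv},
$b(L^2v)_1=\gamma_1\lambda^2+O(\lambda^3)$. Also $y_1=\lambda v_1-b(L^2v)_1$, and
$v_1$ and $|J|$ are $1+O(\lambda^2)$. Therefore
\[
 H_N^+=2+O(\lambda+\lambda_*),\qquad
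 H_N^-=-\gamma_1(\lambda-\lambda_*)+O(\lambda^2+\lambda_*^2).
\]
The functions $H_N^\pm$ satisfy the hypothesis of (Z), which gives the bound for
$\theta_k>\theta_0$.

For even $k\ne6$ we have $|\lambda-\lambda_*|\asymp\lambda\ge c\lambda_*$. The
expansion of $H_N^+$ gives the first line of \eqref{three}. The expansion of
$H_N^-$ gives $\lambda^{-2}(f^o,L^2v)_+=-\gamma_1+O(\theta^2)$. Since
$(f,L^2v)=2(f^o,L^2v)_+$, this yields the third line for $k\ne6$.

To include $k=6$, note that $\lambda^{-2}(f^o,L^2v)_+-(f^o,v)_+$ involves only
the indices $j\le K+1$. For fixed $k$, it tends to a limit that is independent of
$k$. For fixed $k\equiv2\bmod4$, we have
$v_j=\sin(k\pi j/2N)/\sin\theta+O(\theta^3)$. The leading term is orthogonal to
$f^o$ by the symmetry $j\mapsto N-j$, so $(f^o,v)_+\to0$. Hence
$\lambda^{-2}(f^o,L^2v)_+$ has the same limit for $k=6$ as for $k=2$. This proves
the claims.

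Lemma \ref{lem:level} now applies with $s=0,1,2$, using residue classes of
densities $\frac14$, $\frac34$, and $1$. Its lower bounds hold for
$\tau<\frac12$, $\tau<\frac32$, and $\tau<2$, respectively. It remains to compute
$\Psi$ in each case. We will find that it is continuous on the stated intervals.

\emph{Step 2: the first regime.} Here $\Psi=\rho^2$. Put $a=3\pi$. The extension
of $f$ by odd reflections has period one. For admissible $g$, the function
$r=g*f$ is odd and has period one, so $\|G\|_f^2=4\int_0^{1/2}r^2$. It satisfies
$r''+a^2r=2g'$ on $[-\frac12,\frac12]$, and $r=\mu\cos ax$ on $[\tau,\frac12]$ for
some constant $\mu$. Multiplying the equation by $x$ and integrating over
$(0,\tau)$ gives
\begin{equation}\label{constraint}
 \mu(\cos a\tau+a\tau\sin a\tau)-a^2\int_0^\tau xr\,dx=1 .
\end{equation}
By the Cauchy--Schwarz inequality, the minimum of
$\int_0^\tau r^2+\mu^2\int_\tau^{1/2}\cos^2ax$ subject to \eqref{constraint} is the
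reciprocal of the bracket in the theorem.

Conversely, the minimizer is an $L^2$ limit of smooth odd functions $r$ that
satisfy \eqref{constraint} and are multiples of $\cos ax$ near $[\tau,\frac12]$.
For such $r$, define $g\in C_c^\infty(-\tau,\tau)$ by $2g'=r''+a^2r$. Then $g$ is
even, and \eqref{constraint} gives $\int g=1$. The difference $r-g*f$ is a
multiple of $\sin ax$, and near $\frac12$ it is a multiple of $\cos ax$. It
therefore vanishes, which proves the first formula.

\emph{Step 3: the second regime.} Now $G$ must vanish on
$2\pi\Z\setminus\{0\}$. By Poisson summation, this means that
\begin{equation}\label{unity}
 \sum_lg(x+l)=1\qquad\text{for all }x.
\end{equation}
For $\tau<2$, Parseval's identity gives
\begin{equation}\label{cost}
 \sum_{k\ge1\text{ odd}}G(k\pi/2)^2=\int_0^1\big(g(x)-g(x-2)\big)^2
 +\big(g(x-1)-g(x+1)\big)^2\,dx .
\end{equation}
Suppose that $x+\Z$ has $j$ points in $(-\tau,\tau)$, where $j\in\{1,2,3\}$. Under
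\eqref{unity}, the minimum of the integrand is $(3-j)/2$. It is attained by the
values $(1)$, $(\frac12,\frac12)$, and $(\frac12,0,\frac12)$, respectively. The
mean of $j$ over $x\in(0,1)$ is $2\tau$, so \eqref{cost} is at least
$\frac32-\tau$.

The pointwise minimizer is an even bounded function. We construct it for
$\tau-\eps$ and multiply its transform by $E_\eps$. This preserves the zeros and
does not increase the sum. Hence $\Psi(\tau)=\gamma_0^2(\frac32-\tau)$.

\emph{Step 4: the third regime.} Now \eqref{unity} holds and \eqref{cost} must
vanish. Let $q(x)=\sum_l(-1)^lg(x+l)$. For $0\le x\le1$, the constraints say that
\begin{equation}\label{gq}
 g(x)=g(x-2)=\tfrac14(1+q(x)),\qquad g(x-1)=g(x+1)=\tfrac14(1-q(x)).
\end{equation}
By Parseval's identity,
\[
 \sum_{k\ge1,\ k\equiv2\ (4)}(\gamma_1k\pi)^2G(k\pi/2)^2
 =2\gamma_1^2\int_0^1q'(x)^2\,dx .
\]
The support condition forces $q=-1$ on $[0,2-\tau]$ and $q=1$ on $[\tau-1,1]$.
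Thus $\int_0^1(q')^2\ge4/(2\tau-3)$, with equality when $q$ is linear in between.
For this $q$, \eqref{gq} defines an even function $g$. Smoothing as in Step 3
gives $\Psi(\tau)=8\gamma_1^2/(2\tau-3)$.
\end{proof}

\section*{Conclusion}
We have identified two causes of slow and fast regimes. Echoes of the wave
generated by the load change the rate by explicit finite factors. Symmetries of
the load that are broken only by the discretization or by the coupling produce
plateaus at successive powers of the mesh size. For the QCF load of \cite{DLO},
the second mechanism gives three regimes, and the heights of the last two depend
explicitly on the atomistic region.

Our results concern unpreconditioned iterations in exact arithmetic, and we
report no numerical experiments. We have not removed the random perturbation on
general domains, continued the reflection law beyond $\tau_*$ on rectangles, or
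treated atomistic regions that grow with $N$.

\appendix
\section{Consistency of $A_h$ on Lipschitz Domains}\label{app}
We prove that $\|A_h^{-1}-A^{-1}\|\le Ch^a$ for some $a>0$, by a standard argument
of Strang type. Let $I_h$ be piecewise linear interpolation on the Kuhn
triangulation of $h\Z^d$. For grid functions $v,w$ that vanish outside $\Omega$,
\[
 \<A_hv,w\>=\int\nabla I_hv\cdot\nabla I_hw,\qquad
 \|I_hv-v\|\le Ch\|\nabla I_hv\|.
\]
Let $\|g\|=1$ and $u=A^{-1}g$. On a bounded Lipschitz domain, $A^{-1}$ is bounded
from $L^2(\Omega)$ to $H^{3/2}(\Omega)$ \cite[Theorem B]{JK}. Hence the zero
extension of $u$ is bounded in $H^{5/4}(\R^d)$. Let $\chi_\delta$ be a smooth
cutoff that equals one within distance $2\delta$ of $\partial\Omega$, vanishes
beyond distance $4\delta$, and satisfies $|\nabla\chi_\delta|\le C/\delta$.

First take $\delta=\sqrt d\,h$ and $w=I_hv$. Then
$(1-\chi_\delta)w\in H_0^1(\Omega)$. The Poincar\'e inequality in the boundary
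layer gives $\|\chi_\delta w\|\le Ch\|\nabla w\|$ and
$\|\chi_\delta w\|_{H^1}\le C\|\nabla w\|$. By interpolation,
\[
 \Big|\int\nabla u\cdot\nabla w-\<g,v\>\Big|
 \le C\|\chi_\delta w\|_{H^{3/4}}+\|w-v\|\le Ch^{1/4}\|\nabla w\|.
\]

Next take $\delta=h^{1/(d+2)}$, and let $u_\delta\in C_c^\infty(\Omega)$ be the
mollification of $(1-\chi_\delta)u$ at scale $\delta$. The same Poincar\'e
inequality, Sobolev embedding, and H\"older's inequality give
$\|u-u_\delta\|_{H^1}\le C\delta^{1/(4d)}$. Moreover
$\|D^2u_\delta\|_{L^\infty}\le C\delta^{-1-d/2}=Ch^{-1/2}$. Thus
$\|u-I_hu_\delta\|_{H^1}\le Ch^a$ with $a=1/(4d(d+2))$.

For the grid function $v=A_h^{-1}g-u_\delta$, the two estimates yield
\[
 \|\nabla I_hv\|^2=\<g,v\>-\int\nabla I_hu_\delta\cdot\nabla I_hv
 \le Ch^a\|\nabla I_hv\|.
\]
The Poincar\'e inequality now gives $\|A_h^{-1}g-u\|\le Ch^a$.

\begin{thebibliography}{99}
\bibitem{BK1} B. Beckermann and A. B. J. Kuijlaars, Superlinear convergence of
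conjugate gradients, \emph{SIAM J. Numer. Anal.} 39 (2001).
\bibitem{BK2} B. Beckermann and A. B. J. Kuijlaars, Superlinear CG convergence
for special right-hand sides, \emph{Electron. Trans. Numer. Anal.} 14 (2002).
\bibitem{BL} R. Berthier and M. Li, Acceleration of gossip algorithms through the
Euler--Poisson--Darboux equation, arXiv:2202.10742.
\bibitem{Beu} A. Beurling, \emph{Collected Works}, Vol. 2, Birkh\"auser, 1989.
\bibitem{BS} A. Borichev and M. Sodin, Weighted exponential approximation and
non-classical orthogonal spectral measures, \emph{Adv. Math.} 226 (2011).
\bibitem{BrK} A. M. Bruckstein and T. Kailath, Inverse scattering for discrete
transmission-line models, \emph{SIAM Rev.} 29 (1987).
\bibitem{CS} F. Chen and K. M. Soodhalter, Constraints on admissible behavior of
GMRES applied to tridiagonal Toeplitz systems, arXiv:2609.24751.
\bibitem{CGK} J.-M. Combes, F. Germinet, and A. Klein, Generalized
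eigenvalue-counting estimates for the Anderson model, \emph{J. Stat. Phys.} 135
(2009).
\bibitem{DLO} M. Dobson, M. Luskin, and C. Ortner, Iterative methods for the
force-based quasicontinuum approximation: analysis of a 1D model problem,
arXiv:0910.2013.
\bibitem{DOS} M. Dobson, C. Ortner, and A. V. Shapeev, The spectrum of the
force-based quasicontinuum operator for a homogeneous periodic chain,
arXiv:1004.3435.
\bibitem{DZ} V. Druskin and J. Zimmerling, A Krylov projection algorithm for large
symmetric matrices with dense spectra, arXiv:2504.06998.
\bibitem{DM} H. Dym and H. P. McKean, \emph{Gaussian Processes, Function Theory,
and the Inverse Spectral Problem}, Academic Press, 1976.
\bibitem{Gan} M. I. Ganzburg, Limit theorems of polynomial approximation with
exponential weights, \emph{Mem. Amer. Math. Soc.} 192 (2008).
\bibitem{GPS} A. Greenbaum, V. Pt\'ak, and Z. Strako\v s, Any nonincreasing
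convergence curve is possible for GMRES, \emph{SIAM J. Matrix Anal. Appl.} 17
(1996).
\bibitem{JK} D. Jerison and C. E. Kenig, The inhomogeneous Dirichlet problem in
Lipschitz domains, \emph{J. Funct. Anal.} 130 (1995).
\bibitem{Koo} P. Koosis, \emph{The Logarithmic Integral I}, Cambridge University
Press, 1988.
\bibitem{LT} J. Liesen and P. Tich\'y, On the worst-case convergence of MR and CG
for symmetric positive definite tridiagonal Toeplitz matrices, \emph{Electron.
Trans. Numer. Anal.} 20 (2005).
\bibitem{LO} M. Luskin and C. Ortner, Linear stationary iterative methods for the
force-based quasicontinuum approximation, arXiv:1104.1774.
\bibitem{Min} N. Minami, Local fluctuation of the spectrum of a multidimensional
Anderson tight binding model, \emph{Comm. Math. Phys.} 177 (1996).
\bibitem{NBE} A. E. Naiman, I. M. Babu\v ska, and H. C. Elman, A note on conjugate
gradient convergence, \emph{Numer. Math.} 76 (1997).
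\end{thebibliography}

\end{document}
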